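# Forgetting the Ineffective Experts: A Memory Threshold for the Semi-Adversarial Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with the advice of $N$ experts when an adaptive adversary draws each loss vector from an unknown convex set of distributions. The minimax regret in this setting grows as $\sqrt{T\log N_0}$, where $N_0$ counts the experts that can be optimal within the set. The algorithms known to attain this rate keep a record for every expert. We ask how much memory is needed, and find a threshold at $N_0$. An algorithm that knows nothing about the set attains the minimax rate, after polynomially many rounds, with $N_0\,\mathrm{polylog}(NT)$ bits. Conversely, for large $N\ge N_0^4$, every algorithm with fewer than $cN_0\log N$ bits can be forced to incur regret $T/8$, even when the gap is constant. Our main tool is a small-memory procedure for online hitting set.

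## 1 Introduction

Assumptions about data buy accuracy, and they also buy permission to forget. If losses are i.i.d., an expert that clearly loses one long comparison can be dropped for good. A knockout tournament therefore finds the best of $N$ experts while remembering only two. If losses are arbitrary and may respond to the player's actions, roughly $\sqrt N$ bits are needed even for sublinear regret [PR23].

Bilodeau, Negrea and Roy [BNR20] determined how accuracy degrades between these extremes. On their *semi-adversarial spectrum*, the conditional law of each loss vector is chosen adaptively from an unknown convex set. Only $N_0$ *effective* experts can be optimal within that set, and the others always trail the best by a gap $\Delta_0$. For large $T$, the minimax regret has order $\sqrt{T\log N_0}+(\log N)/\Delta_0$. Ineffective experts are thus almost free statistically, but the algorithms of [BNR20, NBC+21] still evaluate and store every one of them. In this work, we ask whether the ineffective experts can be forgotten.

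There are three obstacles. First, elimination is unsafe, because an effective expert can look ineffective for arbitrarily long. Second, although the leader over a long interval is effective, finding that leader by direct computation takes $N$ counters. Third, a player who settles for a good expert found by sampling reveals that expert by playing it, and the adversary can then make it bad.

**Contributions.** We show that the memory requirement is $N_0$, up to logarithmic factors. Our algorithm, Roster, attains regret $O(\sqrt{T\log N_0})$ while storing $N_0\,\mathrm{polylog}(NT)$ bits and reading a comparable number of losses per round. To our knowledge, the previous guarantees against adaptive adversaries either use memory about linear in $N$, or contain a term of order $T\sqrt N/S$ when $S$ bits are available [PR23].

We also show that a player who lacks the space to write down a constant fraction of the effective experts' names incurs regret $T/8$. This lower bound on memory is tight up to a constant factor.

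Roster searches in private and plays only experts that it has admitted permanently. It rests on two observations. A small pool can contain the best of all $N$ experts on almost every short window, and such winners are effective. Experts that seldom come close to winning a window need not be stored at all, since exponential weights on the winners, restarted in every window, already beats them.

**Organization.** Section 2 gives the setting and Section 3 the main result. Section 4 develops our two tools, and Section 5 proves the lower bounds. Section 6 analyzes exhaustive search. Section 7 introduces Roster, whose guarantee is proved in Section 8. Section 9 discusses related work and the origins of our techniques.

## 2 Notation and problem setup

Fix $N,T\ge2$. In round $t$, the player chooses $I_t\in[N]$ and the environment draws $\ell(t)\in[0,1]^N$, conditionally independently given the past. The regret is
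$$R(T)=\sum_{t\le T}\ell_{I_t}(t)-\min_{i\in[N]}\sum_{t\le T}\ell_i(t).$$

Let $\mathcal D$ be a convex set of distributions on $[0,1]^N$. A *data-generating mechanism* $\pi\in\mathscr P(\mathcal D)$ selects the law of $\ell(t)$ from $\mathcal D$ as a function of all earlier plays and losses. It does not observe the player's private randomness. Following [BNR20], write $\mu\ell_i$ for the mean loss of expert $i$ under $\mu$, and define
$$\Delta_i=\inf_{\mu\in\mathcal D}\Big(\mu\ell_i-\min_j\mu\ell_j\Big),\qquad \mathcal I_0=\{i:\Delta_i=0\},\qquad N_0=|\mathcal I_0|,\qquad \Delta_0=\min_{i\notin\mathcal I_0}\Delta_i .$$
We set $\Delta_0=1$ if $N_0=N$. Every expert that is optimal under some $\mu\in\mathcal D$ belongs to $\mathcal I_0$.

An *$S$-bit algorithm* carries a state $\sigma_t\in\{0,1\}^S$ between rounds, with
$$I_t=f_t(\sigma_t,\omega),\qquad \sigma_{t+1}=g_t(\sigma_t,\ell(t),\omega).$$
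The maps $f_t,g_t$ are arbitrary, and the private random string $\omega$ is free of charge. Our lower bounds hold in this generality. Our algorithms use only fresh coins and read few coordinates of $\ell(t)$.

Throughout, $\lambda=\lceil10\log(NT)\rceil$, and $c,C$ denote positive universal constants. By *Hedge* on $k$ experts for $w$ rounds we mean exponential weights with learning rate $\sqrt{8(\log k)/w}$. On every loss sequence, its weighted loss exceeds that of the best of the $k$ experts by at most $\sqrt{w(\log k)/2}$ [CL06, Theorem 2.2].

## 3 Memory along the semi-adversarial spectrum

### 3.1 The threshold

**Theorem 1 (Main result).**

(i) *There is an algorithm, given only $N$ and $T$, with the following property. For every convex $\mathcal D$ with $N_0\ge2$ and every $\pi\in\mathscr P(\mathcal D)$, if $T\ge(5N_0/\Delta_0)^4N^2\lambda^{10}$, then*
$$\mathbb E R(T)\le C\sqrt{T\log N_0}.$$
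*With probability at least $1-1/T$, it stores at most $CN_0\lambda^5$ bits and reads at most $CN_0\lambda^4$ losses in every round.*

(ii) *Let $N\ge\max\{N_0^4,C\}$, $T\ge N_0$ and $S\le(N_0\log_2N)/320$. For every $S$-bit algorithm, there are a convex $\mathcal D$ with $N_0$ effective experts and $\Delta_0\ge1/4$, and a mechanism $\pi\in\mathscr P(\mathcal D)$, such that*
$$\mathbb E R(T)\ge T/8 .$$

The rate in (i) is minimax optimal even with unlimited memory [BNR20]. A hard memory budget of at least $CN_0\lambda^5$ bits can be enforced by playing arbitrarily once it is exceeded. This adds at most one to the expected regret.

### 3.2 Discussion

If the gap is known, Theorem 3 gives, at every horizon and for every $N_0\ge1$,
$$\mathbb E R(T)\le4\sqrt{T\log N_0}+C\lambda^4\,\frac{N_0N}{\Delta_0^2}\tag{1}$$
with the same memory. Proposition 1 shows that an additive term of order $N/S$ is unavoidable. For fixed $N_0$ and $\Delta_0\le 1/2$, the factor $N$ in (1) and the factor $N^2$ in Theorem 1(i) are therefore optimal up to logarithms. We do not determine the optimal dependence of the additive term on $N_0$ and $\Delta_0$.

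Proposition 2 shows that $N_0\log N$ is the right order in part (ii). Some polynomial relation between $N$ and $N_0$ is needed there, since about $\sqrt N$ bits always suffice for small constant average regret [PR23]. We have not optimized the exponent 4.

## 4 Concentration and search on windows

### 4.1 Typical windows

A *window* is an interval of $w$ rounds, and $\bar\ell_i$ denotes the average loss of expert $i$ over it. We call a window *$\gamma$-typical* if some $\mu\in\mathcal D$ satisfies $|\bar\ell_i-\mu\ell_i|\le\gamma$ for all $i$.

**Lemma 1.** *For any player and any $\pi\in\mathscr P(\mathcal D)$, conditionally on the past, the next $w$ rounds form a $\gamma$-typical window with probability at least $1-2Ne^{-2w\gamma^2}$.*

*Proof.* Let $\mu$ be the average of the $w$ conditional laws used in the window. It belongs to $\mathcal D$ by convexity. Each $w(\bar\ell_i-\mu\ell_i)$ is a sum of martingale differences whose conditional ranges have length one. Apply the Azuma–Hoeffding inequality and a union bound. ∎

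### 4.2 Online hitting set in small memory

Let $B_1,\dots,B_U\subseteq[N]$ be a fixed sequence, with $U\le T$. Before step $u$ we choose a short list of names, and we then learn which of them lie in $B_u$. The step is a *hit* if at least one does, and a *miss* otherwise.

A *sieve* with parameter $k\le N$ maintains a list of *tickets*, linearly ordered by time of issue. Each ticket has a name and two counters $a,d$, initially zero. Step $u$ proceeds as follows.

1. Issue $k$ new tickets with independent uniform names in $[N]$.
2. If some live ticket has its name in $B_u$, take the **youngest** such ticket and return its name. Increase its counter $a$ by one, and increase the counter $d$ of every older live ticket by one.
3. Delete every ticket with $ka\le d$.

**Theorem 2.** *A sieve never holds more than $k\lambda$ tickets. With probability at least $1-N^2T^2e^{-\lambda}$, for all $b\in[N]$ and $V\le U$,*
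$$\#\{u\le V:\ u\text{ is a miss},\ b\in B_u\}\ \le\ \frac{\#\{u\le V:\ u\text{ is a hit}\}+N\lambda}{k}.\tag{2}$$

*Proof.* After a step, number the surviving tickets from youngest to oldest, and put $s_j=a_j+d_j$. Every hit counted by $s_j$ is also counted by $d_{j+1}$. Survival gives $a_{j+1}>d_{j+1}/k$, so $s_{j+1}\ge(1+1/k)s_j$. Since $1\le s_j\le T$, there are at most $1+k\log_2T$ survivors. Together with the $k$ new tickets, this is at most $k\lambda$.

For (2), the key fact is that a ticket's counters and lifetime depend only on its own name and the names of younger tickets.

Fix $b$ and $V$, and consider the tickets issued in steps $1,\dots,V$. Call a ticket *safe* if it would survive step $V$ were its name changed to $b$. Safety is determined by the names of younger tickets. Reveal the names from youngest to oldest. Each safe ticket then has name $b$ with conditional probability $1/N$. Hence, except with probability
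$$kT(1-1/N)^{N\lambda}\le NTe^{-\lambda},$$
every $N\lambda$ consecutive safe tickets include one named $b$. Assume that this holds.

Let $u_0$ be the step that issued the oldest safe ticket named $b$, with $u_0=V+1$ if there is none. That ticket stays live, so no step $u\ge u_0$ contributes to the left side of (2). Call a step safe if all $k$ of its tickets are safe. There are at most $N\lambda/k$ safe steps before $u_0$.

We now cover the steps before $u_0$ from left to right. If the first uncovered step $u$ is safe, set it aside. Otherwise, choose an unsafe ticket issued at $u$. Let $u'\le V$ be the step at which it would be deleted were its name $b$, and cover $[u,u']$.

Let $a,d$ be the counters of this hypothetical ticket at deletion. The younger tickets behave exactly as in the actual run. Thus every actual miss in $[u,u']$ whose set contains $b$ increases $a$, and every increase of $d$ is an actual hit. Since $a\le d/k$, the number of such misses is at most $1/k$ times the number of hits in $[u,u']$.

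The intervals are disjoint. Summing over them and adding the safe steps gives (2). A union bound over $b$ and $V$ completes the proof. ∎

A *cascade* consists of $\lambda$ independent sieves. At step $u$, each sieve receives $B_u$ if all earlier sieves missed, and the empty set otherwise. The cascade hits if one of its sieves does. The input of each sieve is independent of its own randomness, so Theorem 2 applies to each.

**Corollary 1.** *Suppose that some set $E$ with $|E|\le k$ meets every nonempty $B_u$, and that all sieves of a cascade satisfy (2). Then the cascade misses at most $N\lambda$ nonempty sets.*

*Proof.* Let $n_r$ count the nonempty sets missed by the first $r$ sieves, so $n_0\le T$. Summing (2) over $b\in E$ gives $n_r\le(n_{r-1}-n_r)+N\lambda$. Hence $n_\lambda\le2^{-\lambda}T+N\lambda<N\lambda+1$. ∎

## 5 Memory lower bounds

### 5.1 Proof of Theorem 1(ii)

The adversary lets the player profit from each effective expert only once per epoch. We show that the player can neither remember enough names nor rediscover them within an epoch.

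**The mechanism.** Put $n=N_0$ and $m=\lceil n/2\rceil$. Let $H$ be a uniformly random $n$-subset of $[N]$. For $G\subseteq H$, let $\mu_G$ give loss zero to the experts in $G$ and independent fair bits to all others. Set
$$\mathcal D_H=\operatorname{conv}\{\mu_G:\ G\subseteq H,\ |G|\ge n/2\}.$$
Under every member of $\mathcal D_H$, experts outside $H$ have mean loss $1/2$, while the mean losses in $H$ average at most $1/4$. All members of $H$ are optimal under $\mu_H$. Thus $\mathcal I_0=H$ and $\Delta_0\ge1/4$.

Divide time into epochs of $m$ rounds. In round $t$ the mechanism uses $\mu_{G_t}$, where $G_t$ consists of the members of $H$ not played in earlier rounds of the current epoch. Fix the algorithm's random string, and put $r=\lceil m/16\rceil$.

**Lemma 2.** *Start an epoch from any fixed memory state, with $H$ uniform. The probability that at least $r$ distinct members of $H$ are played in the epoch is at most $2^{-S-4}$.*

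*Proof.* We follow the epoch while testing certain names for membership in $H$. Let $K$ be the set of members found so far. In each round, first test $I_t$. All played members then lie in $K$, so $H\setminus K\subseteq G_t$, and $G_t\cap K$ is known.

Let $\nu$ be the law of a vector $x$ that is zero on $G_t\cap K$ and has independent fair bits elsewhere. The true loss vector has law $\nu(\,\cdot\mid x_{H\setminus K}=0)$.

Put $q=n(2S+2n+5)$. For each of the $2^S$ possible next states, split the set $W$ of vectors leading to that state as follows. While $\nu(W)\ge2^{-q/n}$, choose a largest $F\subseteq[N]\setminus K$ such that
$$\nu(x_F=0\mid W)\ge2^{-(1-1/n)|F|},$$
and remove the *cell* $W\cap\{x_F=0\}$ from $W$. The empty set qualifies, so $F$ exists. The left side is at most $2^{-|F|+q/n}$, so $|F|\le q$. By maximality, every $G'$ disjoint from $K\cup F$ satisfies
$$\nu(x_{G'}=0\mid\text{cell})\le2^{-(1-1/n)|G'|}.$$
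Taking $G'=H\setminus(K\cup F)$ shows that the true probability of the cell is
$$\nu(\text{cell})\,2^{|H\setminus K|}\,\nu(x_{G'}=0\mid\text{cell})\le2^{1+|H\cap F|}\,\nu(\text{cell}).\tag{3}$$

We record the cell that occurs, test all names in its set $F$, and continue to the next round. If the loss vector lies in no cell, we abort. In each round this has true probability at most $2^{n+S-q/n}=2^{-S-n-5}$. The probability of aborting during the epoch is therefore at most $2^{-S-5}$.

Now consider an ideal experiment in which each cell is drawn according to $\nu$, with tests still answered according to $H$. The sets $H\cap F$ of different rounds are disjoint. By (3), for each $H$, the true probability of any record without an abort is at most $2^{m+n}\le4^n$ times its ideal probability.

The ideal experiment accesses $H$ only through at most $Q=m(q+1)$ membership tests. Our assumptions give $(q+1)n\le N^{3/4}(2\log_2N+8)$. For large $N$, it follows that $32e(q+1)n\le N^{4/5}$ and $Q\le N/2$. Each test of a new name then succeeds with conditional probability at most $2n/N$. The ideal probability of finding at least $r$ members is at most
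$$\binom Qr\Big(\frac{2n}N\Big)^r\le\Big(\frac{32e(q+1)n}{N}\Big)^r\le N^{-r/5}\le N^{-n/160}.$$
Since $S\le(n\log_2N)/320$, we have $4^nN^{-n/160}\le2^{-S-5}$ for large $N$. Every played name is tested, so adding the probability of aborting proves the lemma. ∎

The actual state at the start of an epoch may depend on $H$. Given $H$ and that state, however, the epoch uses fresh randomness. A union bound over the $2^S$ states shows that at least $r$ members are played with probability at most $1/16$. The expected number of rounds of the epoch with $I_t\in G_t$ is therefore at most $(r-1)+m/16\le m/8$.

There are at most $2T/m$ epochs, counting an incomplete one. Hence the player's expected loss is at least $\frac12(T-T/4)=3T/8$. Averaging over the members of $H$ shows that the best expert has expected loss at most $T/4$. These bounds hold for every random string, on average over $H$. Some $H$ therefore gives $\mathbb ER(T)\ge T/8$. ∎

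### 5.2 The cost of the initial search

**Proposition 1.** *Let $N_0\le N/2$ and $S\ge1$. For every $S$-bit algorithm, there are a convex $\mathcal D$ with $N_0$ effective experts and $\Delta_0\ge1/2$, and an i.i.d. mechanism in $\mathscr P(\mathcal D)$, such that*
$$\mathbb ER(T)\ge\tfrac14\min\{T,\lfloor cN/S\rfloor\}.$$

*Proof.* Suppose two parties hold $X,Y\subseteq[n]$ with $|X\cap Y|\le1$. Deciding whether the sets intersect, with public randomness and error at most $1/3$, requires $\Omega(n)$ bits of communication [Raz92]. Take $n=N-N_0+1$.

In each round, a public fair coin selects $X$ or $Y$. The loss is zero on the selected set and one on the rest of $[N]$. If $X\cap Y=\{h\}$, then $h$ has loss zero and every other expert has mean loss at least $1/2$. Let $\mathcal D$ be the convex hull of this law and the point mass that gives loss zero to $h,n+1,\dots,N$ and loss one to the rest. It has the required $N_0$ and $\Delta_0$.

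Suppose the algorithm has expected regret at most $t/4$ on all these instances, where $1\le t\le T$. Then a uniformly chosen play among the first $t$ equals $h$ with probability at least $1/2$. The parties can simulate $t$ rounds twice by exchanging memory states, and check the two chosen plays against their sets. This decides intersection with error at most $1/4$ using $O(tS)$ bits. Hence $tS=\Omega(N)$, which proves the claim. ∎

## 6 Performance of exhaustive search

Random search over all candidate sets shows that the memory bound of Theorem 1(ii) is tight.

**Proposition 2.** *Given $N_0$ and $\gamma\in(0,1)$, let $w=\lceil\gamma^{-2}\log(4N^{N_0+1}/\gamma)\rceil$. There is an $O(N_0\log(N/\gamma))$-bit algorithm such that, for every convex $\mathcal D$ with $N_0$ effective experts and every $\pi\in\mathscr P(\mathcal D)$,*
$$\mathbb ER(T)\le9\gamma T+w(N^{N_0}+1).$$

*Proof.* Round losses down to multiples of $\gamma$, and keep a set $A$ of $N_0$ experts. In each window of length $w$, run a fresh copy of Hedge on $A$, and privately monitor a fresh uniform $N_0$-subset $A'$. The *value* of a set is the least average rounded loss of its members over the window. Replace $A$ by $A'$ if this lowers the value by more than $3\gamma$.

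In a $\gamma$-typical window, the value of $\mathcal I_0$ is within $3\gamma$ of the value of $[N]$, so $\mathcal I_0$ is not replaced. Call a typical window *bad* if the value of $A$ exceeds that of $[N]$ by more than $6\gamma$. Since $A'$ is independent of the window's losses, a bad window changes $A$ to $\mathcal I_0$ with probability at least $N^{-N_0}$.

The number of changes to $\mathcal I_0$ is at most one plus the number of atypical windows. By Lemma 1, each window is atypical with probability at most $p=\gamma/(2N^{N_0})$. The expected number of bad windows is thus at most $N^{N_0}(1+pT/w)$. Bad and atypical windows together occupy at most $wN^{N_0}+\gamma T$ rounds in expectation. Every other complete window contributes at most $8\gamma w$ to the regret, and an incomplete window contributes at most $w$. ∎

This method needs to know $N_0$, takes about $N^{N_0}$ windows to succeed, and does not give the minimax rate. We now remove all three defects.

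## 7 Beating exhaustive search without knowing $N_0$

### 7.1 The Roster algorithm

Roster is parametrized by resolutions $\gamma_1,\gamma_2,\ldots\in[T^{-1/2},1]$, with window lengths $w_k=\lceil\lambda/\gamma_k^2\rceil$. It rounds every loss down to a multiple of $1/T$. In a window of resolution $\gamma$, the *score* $z(i)$ is the integer part of $1/\gamma$ times the average rounded loss of expert $i$. Put $M=N\lambda^2$.

The algorithm maintains a growing *roster* $A\subseteq[N]$. Experts not in $A$ are *outsiders*.

**Opening.** For $N-1$ windows of resolution $\gamma_1$, play arbitrarily. Compare an incumbent, initially expert 1, with experts $2,\dots,N$ in turn, keeping whichever has the lower score. The survivor becomes the only member of $A$.

**Search.** *Stage $k$* is the period during which $|A|=k$, and it uses windows of resolution $\gamma_k$. At its start, create $\lambda$ fresh cascades with parameter $k$, and draw $Z$ uniformly from $\{1,\dots,8M\}$. Each window is one step of every cascade. Tickets are issued before the window begins, so the scores of their names can be computed.

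At the end of a window, set a bar $\theta=\min_{i\in A}z(i)+2$. For $j=\lambda-1,\dots,0$ in turn, give cascade $j$ the set
$$\{i\notin A:\ z(i)\le\theta-2^j\}.$$
If the cascade hits, lower $\theta$ by $2^j$. If any cascade hit, *report* the last name returned. The $Z$th report of the stage is admitted to $A$, which ends the stage.

**Prediction.** The *stand-in* is Hedge on $A$, restarted in every window. There are $N$ *slots*. Slot $j$ follows the stand-in until the $j$th member of $A$ is admitted, and follows that member afterwards. Put
$$\rho_j=\frac1{j(j+1)},\qquad\eta_j=\sqrt{\frac{2\log(1/\rho_j)}T}.$$
When $t$ rounds have passed since the opening, the player follows slot $j$ with probability proportional to
$$\tanh(\eta_j)\,\frac{\rho_j\,e^{\eta_jD_j}}{\cosh(\eta_j)^t}.\tag{4}$$
The counter $D_j$ starts at zero. Its increment in each round is the player's weighted loss minus that of slot $j$, rounded down to a multiple of $1/T$. All unfilled slots have the same counter, so they share one register.

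### 7.2 Performance of Roster

**Theorem 3.** *Let $\mathcal D$ be convex, let $\pi\in\mathscr P(\mathcal D)$, and put $k^*=3N_0+\lambda$. If $\gamma_k\le\Delta_0/5$ for all $k\le k^*$, then Roster satisfies*
$$\mathbb ER(T)\le4\sqrt{T\log N_0}+40N\lambda^3\sum_{k\le k^*}\gamma_k^{-2}.$$
*With probability at least $1-1/T$, it stores $O(k^*\lambda^4)$ bits and reads $O(k^*\lambda^3)$ losses in every round.*

Taking $\gamma_k=\Delta_0/5$ gives (1). If this value is below $T^{-1/2}$, then (1) is trivial.

*Proof of Theorem 1(i).* Take
$$\gamma_k=\min\{1,\ k(N\lambda^3)^{1/2}T^{-1/4}\}.$$
Since $k^*\le N_0\lambda$, the assumption on $T$ gives $\gamma_k\le\Delta_0/5$ for $k\le k^*$. The additive term in Theorem 3 is then at most $40\sqrt T\sum_kk^{-2}\le66\sqrt T$. ∎

## 8 Proofs of upper bounds

We first record what the gap provides. Consider a $\gamma$-typical window of resolution $\gamma\le\Delta_0/5$, with associated $\mu\in\mathcal D$. Since $1/T\le\gamma$,
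$$\mu\ell_i/\gamma-3<z(i)\le\mu\ell_i/\gamma+1 .$$
Compare an ineffective expert with one that is optimal under $\mu$. As scores are integers,
$$z(i)\ge\min_jz(j)+2\qquad\text{for every }i\notin\mathcal I_0.\tag{5}$$

We say that an outsider $b$ *threatens* in a complete window if $z(b)\le\min_{i\in A}z(i)+1$.

**Lemma 3.** *Condition on everything that precedes stage $k$.*

(a) *With probability at least $1-(NT)^{-4}$, each outsider threatens in at most $17M$ windows of the stage.*

(b) *If $k\ge N_0$ and $\gamma_k\le\Delta_0/5$, the stage admits an ineffective expert with probability at most $1/4$.*

*Proof.* Consider the *frozen run*, in which the search and the predictions continue until round $T$ but nobody further is admitted. It agrees with the actual run until the stage ends. Its plays use neither the tickets nor $Z$, so its losses are independent of both.

Condition on these losses. Order the $\lambda^2$ sieves as they are consulted within a window. The input sequence of each sieve is determined by the losses and by the randomness of the earlier sieves. By Theorem 2, all sieves satisfy (2), except with probability
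$$\lambda^2N^2T^2e^{-\lambda}\le(NT)^{-4}.$$
Assume that they do.

For (a), consider the first sieve of cascade $0$. If $b$ threatens in a window with no report, then the bar was never lowered, so this sieve missed a set containing $b$. Each of its hits produces a report, and the stage has at most $8M$ reports. Apply (2) to the prefix that forms the actual stage. It shows that $b$ threatens in at most
$$8M+(8M+N\lambda)/k\le17M$$
windows.

For (b), Lemma 1 shows that all complete windows of the frozen run are typical, except with probability $2NTe^{-2\lambda}\le(NT)^{-4}$. Assume this as well.

Suppose that a cascade receives a nonempty set. This set contains every outsider of least score. Such an outsider has score at most $\min_{i\in A}z(i)+1$, so it is within one of the least score overall. By (5), it is effective. Thus $\mathcal I_0$ meets every nonempty input. By Corollary 1, there are at most $\lambda\cdot N\lambda=M$ windows in which some cascade misses a nonempty set.

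In any other window, the cascades perform an exact binary search, since the initial bar is below $2^\lambda$. If a report is made, the final bar equals the least score of an outsider, and the reported expert attains it. That expert is effective, as just shown.

Hence at most $M$ reports of the frozen run are ineffective. Since $Z$ is independent of that run, an ineffective expert is admitted with probability at most $1/8+2(NT)^{-4}\le1/4$. ∎

**Lemma 4.** *Under the assumptions of Theorem 3, the final roster size $\kappa$ satisfies $\mathbb P(\kappa\ge3N_0+x)\le2^{-x}$ for $x=0,\dots,\lambda$.*

*Proof.* Put $n=2N_0+x$. If $\kappa\ge N_0+n$, then each of the stages $N_0,\dots,N_0+n-1$ admits an expert. No expert is admitted twice, so at least $n-N_0$ of these stages admit an ineffective one. By Lemma 3(b) and a union bound over sets of stages, this has probability at most $2^n4^{-(n-N_0)}=2^{-x}$. ∎

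**Lemma 5.** *On every run, the player's weighted loss after the opening exceeds that of slot $j$ by at most $2\sqrt{T\log(j+1)}+1$.*

*Proof.* Let $\Phi=\sum_j\rho_je^{\eta_jD_j}/\cosh(\eta_j)^t$, which is initially at most one. For $|y|\le1$, convexity gives
$$e^{\eta y}\le\cosh(\eta)\,(1+y\tanh\eta).$$
The increments of the counters $D_j$ lie in $[-1,1]$ and have nonpositive average under the weights (4). Hence $\Phi$ never increases. Using $\cosh\eta\le e^{\eta^2/2}$, we obtain
$$D_j\le\frac{\log(1/\rho_j)}{\eta_j}+\frac{T\eta_j}2=\sqrt{2T\log(1/\rho_j)}\le2\sqrt{T\log(j+1)}.$$
Rounding the increments loses at most one in total. ∎

*Proof of Theorem 3.* In stage $k$ the algorithm stores $k$ roster members and, by Theorem 2, at most $k\lambda^3$ tickets. Each needs a name, a window sum and a constant number of counters, all of $O(\lambda)$ bits. Only the losses of these experts are read. Lemma 4 gives $\kappa<k^*$ except with probability $2^{-\lambda}\le1/T$, which proves the resource bounds.

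For the regret, we may replace the player's loss by its weighted loss without changing the expectation. Rounding the losses changes the regret by at most one.

*The case $N_0\ge2$.* Assume that $\kappa<k^*$ and that the conclusion of Lemma 3(a) holds in every stage. The complementary event contributes at most two to the expected regret.

Let $b$ be a best expert in hindsight. Compare the player with the slot that $b$ fills, or with slot $\kappa+1$ if $b$ is never admitted. This slot differs from $b$ only while $b$ is an outsider, and during that time it follows the stand-in.

In a complete window of stage $k$, the stand-in's regret to $A$ is at most $\sqrt{w_k(\log k)/2}\le\gamma_kw_k$. Its average loss is therefore at most $\gamma_k(\min_{i\in A}z(i)+2)$. Unless $b$ threatens, this is at most $\gamma_kz(b)$, which is at most the average loss of $b$.

Allowing for one incomplete window, the slot loses at most $18Mw_k$ more than $b$ in stage $k$. Together with the opening and Lemma 5, this bounds the weighted regret by
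$$Nw_1+2\sqrt{T\log(\kappa+2)}+2+18M\sum_{k\le k^*}w_k .$$

Lemma 4 gives $\mathbb E\min\{\kappa,k^*\}\le3N_0+1$. By Jensen's inequality, the second term contributes at most
$$2\sqrt{T\log(3N_0+3)}\le4\sqrt{T\log N_0}.$$
Since $w_k\le2\lambda\gamma_k^{-2}$, the remaining terms, including the failure events, total at most $40N\lambda^3\sum_{k\le k^*}\gamma_k^{-2}$.

*The case $N_0=1$.* Except with probability $(NT)^{-4}$, all consecutive complete windows of length $w_1$ are typical. By (5), the effective expert then wins the opening and no outsider ever threatens. No report is made, so every slot follows the effective expert. That expert has the least rounded loss in every complete window. Thus $\mathbb ER(T)\le Nw_1+2$, which is within the stated bound. ∎

## 9 Related work

### 9.1 Constrained adversaries

Rakhlin, Sridharan and Tewari [RST11] studied minimax regret under restrictions on the adversary's distributions. The spectrum, the quantities $N_0$ and $\Delta_0$, and the minimax rate are due to [BNR20]. Negrea et al. [NBC+21] improved the finite-time bounds. Neither of the last two works restricts memory. Our Lemma 1 is an elementary substitute for the concentration inequality of [BNR20].

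### 9.2 Experts with bounded memory

Srinivas, Woodruff, Xu and Zhou [SWXZ22] introduced the streaming experts problem and proved a memory–regret lower bound that holds already for i.i.d. data. Proposition 1 is a simple bound of the same kind, placed on the spectrum. Peng and Zhang [PZ23] obtained sublinear regret in sublinear space against oblivious adversaries.

The closest work is that of Peng and Rubinstein [PR23]. Against oblivious adversaries they achieve regret $\tilde O(\sqrt{NT/S})$, so the linear regret in Theorem 1(ii) depends on the adversary's ability to react. Against adaptive adversaries they show that roughly $\sqrt N$ memory is necessary and sufficient for small average regret. The idea of hiding a set of good experts and punishing those that get played comes from their lower bound, which uses a direct product theorem in communication complexity. Our construction keeps the losses in a fixed convex set with a constant gap and yields the exact order $N_0\log N$. Theorem 1(i) shows that their barrier disappears when few experts are effective.

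### 9.3 Techniques

Analyzing a pool by hypothetically inserting the comparator is due to [PZ23], where only older experts can cause an eviction. Our sieve reverses that priority. Its guarantee (2) is then relative to its own hits, with no term proportional to the number of steps. Its size bound resembles that of smooth histograms [BO07], and passing misses to further learners follows the online greedy method of [SG08].

Refreshing private randomness whenever the visible output changes is the sketch-switching idea of [BJWY20]. The weights (4) are a variant of standard aggregation with one learning rate per expert; see [GSV14]. The cells in Lemma 2 are a one-sided form of the density-restoring partition of [GPW17].
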